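\documentclass{article}

\usepackage[margin=1.2in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tcolorbox}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\J}{\mathbf{J}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\s}{\mathbf{s}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\va}{\mathbf{a}}
\newcommand{\vb}{\mathbf{b}}
\newcommand{\vc}{\mathbf{c}}
\newcommand{\vv}{\mathbf{v}}
\DeclareMathOperator{\sign}{sign}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\title{One Half-Space Links Adversarial Training\\ to Operator Norm Regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Roth, Kilcher and Hofmann that, inside a linear region of a ReLU network and in the limit of large step size, $\ell_p$-constrained adversarial training with an $\ell_q$ loss on the logits coincides with $(p,q)$-operator norm regularization of the Jacobian, for $p,q\in\{1,2,\infty\}$. The attack steps along a vector of greatest Euclidean length in the unit $\ell_p$ ball, and for such a vector the limit of the projection follows from the convexity of a half-space. One argument serves all nine pairs $(p,q)$ and gives an explicit rate. We also show that the original closed-form updates need a correction when the ascent direction is not unique, and we prove the equivalence in that case too.
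\end{abstract}

\section{Introduction}

A small, carefully chosen change to the input can alter the prediction of a neural network \cite{szegedy}. Adversarial training counters this by searching for such changes during training and penalizing their effect \cite{goodfellow,madry}. Another remedy is to penalize an operator norm that controls how much the network amplifies its input \cite{yoshida}.

Roth, Kilcher and Hofmann \cite[Theorem~1]{roth} identified a regime in which the two remedies are the same. If the network is affine on the ball available to the attacker, the two objectives agree, and as the step size tends to infinity the attack becomes the power method for the operator norm of the Jacobian. The agreement of the objectives is immediate. The work lies in the projection that ends each attack step, which must be shown to return the very direction in which the step was taken.

This note does that work with a perpendicular bisector. Our contributions are as follows.
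\begin{itemize}
\item We prove the theorem from one property shared by the $\ell_1$, $\ell_2$ and $\ell_\infty$ unit balls: their extreme points are as far from the origin as any of their points, in Euclidean distance.
\item We settle the case of ties. If they are broken at a vertex, the theorem holds without exception. For the averaged direction used in \cite{roth}, the closed-form iterates can differ from those of the attack, but the equivalence holds when the power method limit is read as an actual limit.
\item We bound the error at finite step size. For $p\in\{1,\infty\}$ it vanishes once the step size is twice the radius of the ball.
\end{itemize}

\section{Related Work}

The power method for $(p,q)$-operator norms is due to Boyd \cite{boyd}; see also Higham \cite{higham}. Khrulkov and Oseledets \cite{khrulkov} applied it to network Jacobians to construct adversarial perturbations, and suggested the resulting singular value as a regularizer.

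The only earlier proof of the equivalence that we know is the original one \cite[Secs.~7.5--7.8]{roth}. It computes the maximizer of a linear function on the $\ell_p$ ball from the equality case of H\"older's inequality. It then passes to the limit inside an $\arg\min$, which turns the projection into a second linear maximization. Finally it checks, for each $p$, that maximizing twice gives the same vector as maximizing once. We keep the linearization of the loss and its gradient from \cite{roth} and replace these three steps.

Projections with a large step have also been studied in optimization. They converge to the maximizer of the linear objective that is nearest to the starting point. See Mangasarian \cite{mangasarian} and Mortagy, Gupta and Pokutta \cite{mortagy} for polytopes, and Felzenszwalb and Lee \cite[Theorem~2.7]{fl} for general convex sets; Woodstock \cite{woodstock} bounds the objective value. The argument of \cite{fl}, an estimate of the objective followed by compactness, could replace the second step above, but the maximizers would still have to be identified. Our proof of Theorem~\ref{thm:main} does not pass through linear maximization. Its nearest relative is the classical observation, associated with Straszewicz \cite{straszewicz}, that a farthest point of a convex set is exposed. Our supplementary result on averaged ties does use the known argument for polytopes, which we reproduce.

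\section{Background}

\textbf{Notation.} Let $f:\R^n\to\R^d$ be the logit map of a ReLU network. Fix $p,q\in\{1,2,\infty\}$ and let $1/p+1/p^*=1$. We write $B$ for the closed unit $\ell_p$ ball in $\R^n$, so that the attacker's ball of radius $\epsilon>0$ is $\x+\epsilon B$. The Euclidean projection onto a set $C$ is $\Pi_C$. For $\z\ne0$ put
\begin{equation}
\psi_1(\z)=\sign(\z),\qquad
\psi_2(\z)=\frac{\z}{\|\z\|_2},\qquad
\psi_\infty(\z)=\frac1{|I|}\sum_{i\in I}\sign(z_i)\,\e_i,
\end{equation}
where $I=\{i:|z_i|=\|\z\|_\infty\}$, and put $\psi_q(0)=0$. These are the (sub)gradients of the three norms used in \cite{roth}. Each is unchanged when $\z$ is multiplied by a positive number.

\medskip\noindent
\textbf{Linearization.} Let $X(\phi_\x)$ be the set of inputs that activate the same neurons as $\x$. On this set every ReLU acts as multiplication by a fixed $0$ or $1$, so $f$ is affine there and its Jacobian is the constant matrix $\J:=\J_f(\x)$. Hence, if $\x+\epsilon B\subset X(\phi_\x)$,
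\begin{equation}\label{eq:lin}
f(\x+\epsilon\w)-f(\x)=\epsilon\J\w
\quad\text{and}\quad
\J_f(\x+\epsilon\w)=\J
\qquad\text{for all }\w\in B.
\end{equation}

\noindent
\textbf{Ascent direction.} Both algorithms below convert a gradient $\z$ into a maximizer of $\z^\top\vv$ over $\vv\in B$. We use the extreme point
\begin{equation}\label{eq:D}
D(\z)=
\begin{cases}
\sign(z_i)\,\e_i\ \text{ for an index } i\in I, & p=1,\\
\z/\|\z\|_2, & p=2,\\
\sign(\z),\ \text{ with any zero entries replaced by }\pm1, & p=\infty.
\end{cases}
\end{equation}
The choices are arbitrary but fixed, and $D(0)$ is any one of the vectors occurring in Eq.~\ref{eq:D}. Whenever the maximizer is unique, $D(\z)$ equals the direction $\psi_{p^*}(\z)$ of \cite{roth}. At a tie one must select a representative, as noted in \cite[footnote to Lemma~1]{roth}. We select a vertex, whereas $\psi_{p^*}(\z)$ averages the tied vertices. Sec.~\ref{sec:ties} treats that choice as well.

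\section{Adversarial Training is Operator Norm Regularization}

We recall the two methods from \cite[Secs.~4.2 and~4.3]{roth}. Each adds a penalty to the classification loss of every training input $\x$, and estimates that penalty by an inner iteration.

\subsection{Operator Norm Regularization}

The penalty is $\tilde\lambda\|\J\|_{p,q}$, where $\|\J\|_{p,q}=\max_{\|\vv\|_p=1}\|\J\vv\|_q$. The (sub)gradient of $\vv\mapsto\|\J\vv\|_q$ is $g(\vv):=\J^\top\psi_q(\J\vv)$, one forward and one backward pass through $\J$. Projected gradient ascent on the unit sphere $\partial B$ reads
\begin{equation}\label{eq:onr}
\vv_k=\Pi_{\partial B}\big(\vv_{k-1}+\alpha\,g(\vv_{k-1})\big).
\end{equation}
What \cite{roth} calls its \emph{power method limit} is the closed-form iteration
\begin{equation}\label{eq:power}
\vv_k=T(\vv_{k-1}),\qquad T(\vv):=D(g(\vv)).
\end{equation}

\subsection{Adversarial Training}

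The penalty is $\lambda\max_{\x^*\in\x+\epsilon B}\|f(\x^*)-f(\x)\|_q$. Starting from some $\x_0\in\x+\epsilon B$, the projected gradient ascent attack repeatedly applies the map
\begin{equation}\label{eq:attack}
A_\alpha(\x')=\Pi_{\x+\epsilon B}\Big(\x'+\alpha\,D\big(\J_f(\x')^\top\psi_q(f(\x')-f(\x))\big)\Big).
\end{equation}
As in \cite{roth}, the limit $\alpha\to\infty$ is taken in each update, so that $\x_k=\lim_{\alpha\to\infty}A_\alpha(\x_{k-1})$, and equivalence means that both the penalties and the iterates agree.

\begin{tcolorbox}
\begin{theorem}[Roth, Kilcher and Hofmann]\label{thm:main}
Let $p,q\in\{1,2,\infty\}$ and suppose that $\x+\epsilon B\subset X(\phi_\x)$.
\begin{enumerate}
\item[(a)] The two penalties are equal when $\tilde\lambda=\lambda\epsilon$.
\item[(b)] Let $\vv_0\in B$ and $\x_0=\x+\epsilon\vv_0$. In the limit $\alpha\to\infty$, the attack iterates exist and satisfy $\x_k=\x+\epsilon\vv_k$ for all $k$, where $\vv_k$ are the power method iterates of Eq.~\ref{eq:power}. In particular, $\|f(\x_k)-f(\x)\|_q=\epsilon\|\J\vv_k\|_q$.
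\end{enumerate}
\end{theorem}
\end{tcolorbox}

The complete proof is in Secs.~\ref{sec:lemma} and~\ref{sec:proof} of the Appendix.

\textbf{In summary}, after rescaling, an attack step projects a point $\w+t\vv$ onto $B$, where $\vv=T(\w)$ and $t=\alpha/\epsilon$. Both that point and the origin are at least as close to the projection as they are to $\vv$. The same is then true of the point $\vv+\w/t$ between them, which tends to $\vv$.

\section{Further Results}

\subsection{Averaged Ties}\label{sec:ties}

\textbf{The closed form can fail.} Suppose that $\psi_{p^*}$ replaces $D$ in Eqs.~\ref{eq:power} and~\ref{eq:attack}. Take $p=q=1$, $\x=0$, $\epsilon=1$ and the linear network $f(\w)=\J\w$, with
\[
\J=\begin{pmatrix}3&0\\-2&1\end{pmatrix},\qquad \x_0=\vv_0=(\tfrac14,\tfrac34)^\top.
\]
Then $\J\vv_0=(\frac34,\frac14)^\top$ and $g(\vv_0)=(1,1)^\top$, so the averaged direction is $(\frac12,\frac12)^\top$. It is an outer normal to the edge of $B$ containing $\x_0$. For every $\alpha>0$ the attack therefore stays at $\x_0$, with loss $1$. The closed-form iteration moves to $\vv_1=(\frac12,\frac12)^\top$, where $g(\vv_1)=(5,-1)^\top$, and then to $\vv_2=\e_1$, where $\|\J\vv_2\|_1=5$. So the identity $\x_k=\x+\epsilon\vv_k$ in \cite[Lemma~2]{roth} is false for this representative.

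\medskip\noindent
\textbf{The equivalence survives.} In this example the closed form is not the limit of Eq.~\ref{eq:onr} either. If the limit is actually taken on both sides, the two methods agree, whether or not ties occur.

\begin{proposition}\label{prop:ties}
In the setting of Theorem~\ref{thm:main}, let $\J\vv_0\ne0$ and run the attack with $\psi_{p^*}$ in place of $D$. Define $\x_k$ and $\vv_k$ by letting $\alpha\to\infty$ in each update of Eqs.~\ref{eq:attack} and~\ref{eq:onr}. These limits exist and $\x_k=\x+\epsilon\vv_k$ for all $k$. Here $\vv_k$ is the maximizer of $g(\vv_{k-1})^\top\vv$ over $B$ that is nearest to $\vv_{k-1}$.
\end{proposition}

The condition $\J\vv_0\neq0$ says only that the first gradient is nonzero, as the formula for the direction in \cite{roth} requires.

\subsection{Finite Step Sizes}

The proof of Theorem~\ref{thm:main} shows that, for $\alpha\ge\epsilon$ and $\w\in B$, the point $A_\alpha(\x+\epsilon\w)$ lies within Euclidean distance $2\epsilon^2\|\w\|_2/\alpha$ of $\x+\epsilon T(\w)$. For the two polyhedral norms no limit is needed.

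\begin{proposition}\label{prop:finite}
For $p\in\{1,\infty\}$, Theorem~\ref{thm:main}(b) holds for the iterates $\x_k=A_\alpha(\x_{k-1})$ at every fixed $\alpha\ge2\epsilon$.
\end{proposition}

\section{Conclusion}

We derived the equivalence of adversarial training and operator norm regularization from the fact that the $\ell_1$, $\ell_2$ and $\ell_\infty$ balls are inscribed in Euclidean spheres. The argument uses no formula for any projection. It uses only the scale invariance of $\psi_q$, so it applies unchanged to every $q\in[1,\infty]$. Like the original theorem, it concerns a single linear region of the network.

\section*{Broader Impact}

This note introduces no new attack or defense. The example in Sec.~\ref{sec:ties} may be useful to those who evaluate robustness, since it shows that a tie-breaking convention can stall an attack far below the optimum.

\section{Appendix}

\textbf{Sections~\ref{sec:lemma} and~\ref{sec:proof}} prove Theorem~\ref{thm:main}. \textbf{Section~\ref{sec:further}} proves the two supplementary propositions, on which the theorem does not depend.

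\subsection{Half-Space Lemma}\label{sec:lemma}

\begin{lemma}[Half-Space Lemma]\label{lem:half}
Let $\vv$ be a point of $B$ of greatest Euclidean length. For all $\w\in\R^n$ and $t\ge1$,
\[
\|\Pi_B(\w+t\vv)-\vv\|_2\le 2\|\w\|_2/t.
\]
\end{lemma}

\begin{proof}
Let $\s=\Pi_B(\w+t\vv)$; we may assume $\s\ne\vv$. The points at least as close to $\s$ as to $\vv$ form a half-space. It contains $\w+t\vv$ because $\s$ is nearest, and it contains $0$ because $\vv$ is longest. So it contains the point $\vc=\vv+\w/t$ on the segment between them, and
\[
\|\s-\vv\|_2\le\|\s-\vc\|_2+\|\vc-\vv\|_2\le2\|\vc-\vv\|_2=2\|\w\|_2/t.\qedhere
\]
\end{proof}

\subsection{Proof of Main Theorem}\label{sec:proof}

\begin{proof}
(a) By Eq.~\ref{eq:lin} and homogeneity,
\[
\max_{\x^*\in\x+\epsilon B}\|f(\x^*)-f(\x)\|_q=\epsilon\max_{\w\in B}\|\J\w\|_q=\epsilon\|\J\|_{p,q}.
\]

(b) Let $\w\in B$. By Eq.~\ref{eq:lin}, the gradient that the attack computes at $\x+\epsilon\w$ is $\J^\top\psi_q(\epsilon\J\w)=g(\w)$. Projection commutes with translation and scaling, so
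\begin{equation}\label{eq:rescaled}
A_\alpha(\x+\epsilon\w)=\x+\epsilon\,\Pi_B\Big(\w+\frac\alpha\epsilon\,D(g(\w))\Big).
\end{equation}
Every vector in Eq.~\ref{eq:D} is a point of $B$ of greatest Euclidean length, namely $1$ for $p\in\{1,2\}$ and $\sqrt n$ for $p=\infty$. By Lemma~\ref{lem:half}, the right side of Eq.~\ref{eq:rescaled} therefore tends to $\x+\epsilon T(\w)$ as $\alpha\to\infty$. Taking $\w=\vv_{k-1}$ gives $\x_k=\x+\epsilon\vv_k$ by induction on $k$. The last claim follows from Eq.~\ref{eq:lin}.
\end{proof}

\subsection{Proofs of the Further Results}\label{sec:further}

We use the standard characterization of the projection onto a closed convex set $C$: for $\s\in C$,
\begin{equation}\label{eq:vi}
\s=\Pi_C(\vc)\iff(\vc-\s)^\top(\vb-\s)\le0\ \text{ for all }\vb\in C.
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:ties}]
Suppose inductively that $\x_{k-1}=\x+\epsilon\w$, where $\w=\vv_{k-1}\in B$ and $\J\w\neq0$. Put $\z=g(\w)$. Then $\z^\top\w=\|\J\w\|_q>0$, so $\z\ne0$. Let $F\subset\partial B$ be the compact convex set of maximizers of $\z^\top\vv$ over $B$, and let $\s=\Pi_F(\w)$. Since $\psi_q(\J\w)^\top\J\s=\z^\top\s>0$, we have $\J\s\ne0$. By Eq.~\ref{eq:rescaled} with $\psi_{p^*}$ in place of $D$, it remains to show that
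\[
\Pi_B(\w+t\,\psi_{p^*}(\z))\to\s\quad\text{and}\quad\Pi_{\partial B}(\w+t\z)\to\s\qquad\text{as }t\to\infty.
\]
For $p=2$ and large $t$, both projections normalize their argument, and both tend to $\z/\|\z\|_2=\s$.

For $p\in\{1,\infty\}$, the ball $B$ is a polytope, and the linear functions given by $\z$ and $\psi_{p^*}(\z)$ are maximized at the same vertices. For $p=1$ these are the vectors $\sign(z_i)\e_i$ with $i\in I$. For $p=\infty$ they are the sign vectors that agree with $\sign(\z)$ on its support. Thus $F$ is the set of maximizers for either choice of $\va\in\{\z,\psi_{p^*}(\z)\}$. For a vertex $\vb$ of $B$, consider
\[
(\w+t\va-\s)^\top(\vb-\s)=(\w-\s)^\top(\vb-\s)+t\,\va^\top(\vb-\s).
\]
If $\vb\in F$, the first term is at most $0$ by Eq.~\ref{eq:vi} and the second vanishes. If $\vb\notin F$, the second term tends to $-\infty$. For large $t$ the expression is therefore at most $0$ at all of the finitely many vertices, and hence on $B$. By Eq.~\ref{eq:vi}, $\Pi_B(\w+t\va)=\s$. As $\s\in\partial B$, it is also the unique nearest point of $\partial B$.
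\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:finite}]
Let $\w\in B$, $\vv=T(\w)$, $t=\alpha/\epsilon\ge2$ and $\va=(\w+t\vv)-\vv$. If $p=\infty$, then $a_iv_i\ge t-1-|w_i|\ge0$ for all $i$. If $p=1$ and $\vv=\pm\e_i$, then $a_iv_i\ge1-|w_i|\ge\sum_{j\ne i}|w_j|=\sum_{j\ne i}|a_j|$. In both cases $\vv$ maximizes $\va^\top\vb$ over $\vb\in B$, so Eq.~\ref{eq:vi} gives $\Pi_B(\w+t\vv)=\vv$. By Eq.~\ref{eq:rescaled}, $A_\alpha(\x+\epsilon\w)=\x+\epsilon T(\w)$, and the claim follows by induction.
\end{proof}

\end{document}
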